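# Sharp Regret Bounds for Storage Control under Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A consumer with storage can wait for low prices, but cannot foresee them. Wu, Wang, Wu, Wang and Yu bounded the resulting regret for one unit of load, $T$ time slots and i.i.d. prices. For a price density that is at least $\beta$ near zero, their bound is about $2/(\beta T)$. We prove a bound that is strictly smaller on every instance. For a constant density floor it is less than half as large, and it is the best possible for every $T$. For arbitrary floors, we identify the exact worst-case regret as the value of a convex program. Our bound also covers dependent prices. For general load serving under i.i.d. prices, we determine the optimal leading constant of the regret and attain it without any demand forecast.

## I. Introduction

Storage lets a consumer separate the time of buying energy from the time of using it. Under dynamic pricing this freedom is valuable, but every purchase must be made before later prices are known. The regret, which is the expected excess over the bill of a consumer with foresight, measures what this uncertainty costs.

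Wu *et al.* [1] bound the regret of the optimal online policy, which they call the expected threshold algorithm (ETA). Their Theorem 2 concerns a single unit of load and i.i.d. prices. They evaluate general loads and time-varying price distributions numerically, and leave uncertain demand for future work.

Their proof estimates the online and the offline cost separately. This loses a factor of two, because a price distribution that is cheap offline also helps the online policy. In this paper we compare the two costs quantile by quantile. This yields the sharp form of their theorem and carries over to more general settings.

### A. Literature Review

Van de Ven *et al.* establish the threshold structure of optimal storage control in [2]. Chau *et al.* introduce the one-shot load decomposition in [3], on which ETA is built [4], [1]. Qin *et al.* [5] and Asgari and Neely [6] give guarantees relative to other causal policies. Anunrojwong *et al.* [7] use the offline benchmark in a trading model with unit trades and no load.

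The one-shot problem is a prophet inequality for costs. Additive bounds are known for bounded variables [8], for bounded variance [9], and for single-threshold rules [10]. Li and Wu bound the competitive ratio for bounded costs in [11]. None of these guarantees gives a regret that vanishes as $T$ grows.

For uniform prices the regret is classical [12]. For a fixed distribution in an extreme value domain of attraction, its asymptotics follow from Kennedy and Kertz [13] and Livanos and Mehta [14]. In particular, the regret is asymptotic to $1/(f(0)T)$ when the density $f$ is continuous and positive at zero. These limits are not uniform over distributions. To our knowledge, [1] gives the best finite-horizon bound under density floors alone.

We borrow three ideas. Thresholds in quantile space are standard (see, *e.g.*, [15]). Simplifying a distribution between consecutive thresholds goes back to Hill and Kertz [8]. Tracking the reciprocal of the threshold is the method of [1].

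### B. Our Contributions

- *Sharp Regret Bound*: We replace the exponentially small second term in [1, Theorem 2] by a term of order $1/T$, and allow dependent prices (Theorem 1). The improvement is strict on every instance (Proposition 1).
- *Exact Worst Case*: For i.i.d. prices, we determine the worst-case regret for every $T$ and every sequence of density floors (Theorem 2).
- *General Load without Forecasts*: With i.i.d. prices, capacity $B$ and peak demand $\bar d$, the worst-case regret per slot is asymptotically $\bar d^{\,2}/(\beta B)$, whether or not future demand is known (Theorem 3).
- *Time-varying Distributions*: Independent but non-identical prices can double the regret of one shot (Proposition 2). Over a whole load profile, they raise the leading constant to at most $1.233$ (Theorem 4).

Section II sets up the model and Section III presents the results. Section IV compares the bounds numerically, and Section V concludes. The longer proofs are in the Appendix.

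## II. One-shot Load Decomposition

In slot $t=1,\dots,N$, the consumer sees a price $p(t)\ge0$ and must serve a demand $d(t)\ge 0$. The demand sequence is deterministic, though not necessarily known in advance. Let $D(t)=\sum_{i\le t}d(i)$. As in [1], the storage has capacity $B$, no losses and no rate limit. We let it start full. A nondecreasing cumulative purchase $X(t)$ with $X(0)=0$ is then feasible if and only if
$$D(t)-B\le X(t)\le D(t)\quad\text{for all }t. \tag{1}$$

### A. Revisit the Decomposition

We use a continuous form of the decomposition in [3]. Let $\tau(z)=\min\{t:D(t)\ge z\}$ and $Y=(D(N)-B)_+$. The *shot* of unit $y\in(0,Y]$ consists of the slots from $\tau(y)$ to $\tau(y+B)$. Let $T(y)$ be the number of these slots.

**Lemma 1**: Every feasible plan buys each unit $y\in(0,Y]$ within its shot. Conversely, it is feasible to buy each such unit within its shot, and each unit $y\in(Y,D(N)]$ either never or no earlier than $\tau(y)$.

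**Proof**: A plan buys unit $y$ in the first slot with $X(t)\ge y$. By (1), this slot lies in the shot. Conversely, the units bought by time $t$ include $(0,D(t)-B]$ and lie in $(0,D(t)]$, which gives (1). ∎

Hence the offline optimum is the integral over $y\in(0,Y]$ of the lowest price in the shot of $y$.

### B. One-shot Load Serving Problem

Suppose one unit must be bought within $T\ge2$ slots. Fix $\mu>0$ and a function $f\ge0$ on $[0,\mu]$ with $F(x)=\int_0^xf\le1$.

*Assumption*: There is a $\kappa\ge1$ such that, for all $t$ and $0\le x<\mu$,
$$\mathbb E[p(t)\mid\text{past}]\le\mu,\qquad F(x)\le\mathbb P(p(t)\le x\mid\text{past})\le\kappa F(x). \tag{2}$$

The model of [1], with i.i.d. prices of density $f$ and mean $\mu$, satisfies (2) with $\kappa=1$. Larger values of $\kappa$ allow time variation, dependence and errors in a fitted density.

Define the nonincreasing thresholds
$$V_1=\mu,\qquad V_{n+1}=\int_0^{V_n}(1-F(x))\,dx. \tag{3}$$
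When $n\ge1$ slots remain after the current one, ETA buys if $p(t)\le V_n$. In the last slot it buys at any price. By (2),
$$\mathbb E[\min\{p(t),V_n\}\mid\text{past}]\le V_{n+1}. \tag{4}$$
Backward induction shows that ETA has expected cost at most $V_T$. In the i.i.d. model the cost equals $V_T$, and no online policy does better [1, Theorem 1]. The regret $R(T)$ is the expected cost of ETA minus $\mathbb E[\min_{t\le T}p(t)]$.

We call $0\le\beta_1\le\dots\le\beta_{T-1}$ *density floors* if $\beta_{T-1}>0$ and $f\ge\beta_n$ on $[0,V_n]$ for each $n$. Let $\bar\beta$ be their average. For i.i.d. prices and $\beta_n=\inf_{[0,V_n]}f$, Theorem 2 of [1] states that
$$R(T)\le\frac{2}{(T-1)\bar\beta}-T\alpha^{T-1}\mu,\qquad \alpha=\frac{\mathbb E[\min\{p(1),p(2)\}]}{2\mu}. \tag{5}$$
Our $\beta_n$ is $\beta_{n+1}$ in the numbering of the proof given there.

## III. Sharp Regret Analysis

### A. Regret Bound of ETA

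The floors determine the sequence
$$w_1=\infty,\qquad w_{n+1}=\int_0^{w_n}(1-\beta_nx)_+\,dx. \tag{6}$$

**Theorem 1**: Under (2), we have $V_T\le w_T\le 2/((T+2)\bar\beta)$. Moreover, for every $m\ge T$,
$$V_T-\mathbb E\Big[\min_{t\le m}p(t)\Big]\le w_T-\frac1{(m+1)\kappa\beta_{T-1}}. \tag{7}$$
In particular,
$$R(T)\le w_T-\frac1{(T+1)\kappa\beta_{T-1}}\le\frac{2}{(T+2)\bar\beta}-\frac1{(T+1)\kappa\beta_{T-1}}. \tag{8}$$

The proof is in Appendix A.

**Remark**: The subtracted term is not a lower bound on the offline cost, which can be arbitrarily small for given floors. The theorem says that when the offline cost falls below this term, the online cost falls below $w_T$ by at least as much.

**Proposition 1**: For i.i.d. prices, the right side of (5) is at least $2/((T+2)\bar\beta)$. Hence (8) with $\kappa=1$ is always strictly smaller than (5). If all floors are equal, it is less than half of (5).

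**Proof**: Let $\bar F$ be the survival function of the price and $M=\int_0^\infty\bar F^T$ the offline cost. Jensen's inequality for the probability measure $\bar F\,dx/\mu$ gives $M\ge(2\alpha)^{T-1}\mu$. Also $M\le V_T\le 2/((T+2)\bar\beta)$ and $T2^{1-T}\le3/(T-1)$. Therefore
$$T\alpha^{T-1}\mu\le\frac3{T-1}\cdot\frac2{(T+2)\bar\beta}=\frac2{(T-1)\bar\beta}-\frac2{(T+2)\bar\beta}.$$
For equal floors, (8) is below $1/((T+2)\bar\beta)$. ∎

### B. Optimality of the Bound

Fix $T$ and the floors. Let $R^*$ be the supremum of $R(T)$ over all i.i.d. nonnegative prices that have a finite mean and a density with these floors.

For $v_1>\dots>v_T>0$, set
$$(\ell_n,r_n)=\begin{cases}(v_n-v_{n+1},\ v_{n+1}-v_{n+2}),&n\le T-2,\\ (v_{T-1},\ v_T),&n=T-1,\end{cases}\qquad a_n^\pm=\frac{r_n}{\ell_n}\pm\frac{\beta_n\ell_n}2 .$$

**Theorem 2**: (a) For arbitrary floors, $R^*$ equals
$$\begin{aligned}\sup_{v_1>\dots>v_T>0}\quad& v_T-\sum_{n=1}^{T-1}\int_0^{\ell_n}(a_n^-+\beta_ns)^T\,ds\\ \text{s.t.}\quad&a_1^-\ge0,\qquad a_n^+\le a_{n+1}^-\ \ (n\le T-2),\qquad a_{T-1}^+\le1.\end{aligned} \tag{9}$$
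The feasible set is convex and the objective is concave on it.

(b) If every floor equals either $0$ or $\beta$, then
$$R^*=w_T-\frac1{(T+1)\beta}.$$

The proof is in Appendix B. The recursion $z_{n+1}=z_n-\beta z_n^2/2$ on $(0,1/\beta]$ satisfies
$$\frac1{z_{n+1}}-\frac1{z_n}=\frac{\beta}{2-\beta z_n}, \tag{10}$$
so $z_n\sim2/(\beta n)$. For a constant floor $\beta$, this gives $R^*\sim1/(\beta T)$.

For general $\kappa$ and a constant floor, the leading constant in (8) is $2-1/\kappa$. The next result shows that some restriction on time variation is needed to get below $2$.

**Proposition 2**: Let $f\ge\beta$ on $[0,\mu]$, and drop the upper bound $\kappa F(x)$ from (2). Then $R(T)\le2/((T+2)\beta)$. There are independent prices of this kind for which every online policy has regret at least $(2-o(1))/(\beta T)$.

**Proof**: Neither (4) nor the inequality $V_T\le w_T$ uses $\kappa$. This gives the upper bound.

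For the lower bound, take $\mu=1/(2\beta)$, $f=\beta$ and $k=\lfloor\log_{16}T\rfloor$. Let the first $T-k$ prices be uniform on $[0,1/\beta]$. Let each of the last $k$ prices be zero with probability $1/2$, and uniform on $[0,\mu]$ otherwise. The offline cost is at most $2^{-k}/((T-k+1)\beta)=o(1/T)$.

The last $k$ prices all exceed $\mu/2$ with probability $4^{-k}$. Waiting for them therefore costs at least $c=4^{-k}\mu/2$ in expectation. By backward induction and (10), the optimal online cost is at least $\big(1/c+T\beta/(2-\beta c)\big)^{-1}$. The claim follows because $c\to0$ and $1/c=O(\sqrt T)$. ∎

### C. General Load Serving

Let $\mathrm{Reg}$ be the expected total cost of a policy minus the expected offline optimum. When demand is known, ETA is applied to the shot of each unit.

Now suppose that $d(t)$ is revealed only in slot $t$, and that a bound $d(t)\le\bar d\le B$ is known. Give each unbought unit $y\in(0,D(t)]$ the index
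$$n_t(y)=\lceil(y+B-D(t))/\bar d\,\rceil .$$
This is the number of further slots the unit would have if demand stayed at its peak. *Forecast-free ETA* buys the unit if $n_t(y)=0$ or $p(t)\le V_{n_t(y)}$. The index falls by at most one per slot and first equals zero in slot $\tau(y+B)$. The policy is thus feasible by Lemma 1.

**Theorem 3**: Assume (2), with $f\ge\beta>0$ on $[0,\mu]$.

(a) For every known demand sequence, ETA satisfies
$$\mathrm{Reg}\le\Big(2-\frac1\kappa\Big)\frac{\sum_td(t)^2}{\beta B}.$$

(b) For every demand sequence with $d(t)\le\bar d\le B$, forecast-free ETA satisfies
$$\mathrm{Reg}\le\Big(2-\frac1\kappa\Big)\frac{N\bar d^{\,2}}{\beta B}+\frac{2\bar d}\beta .$$

(c) Let the prices be i.i.d. uniform on $[0,1/\beta]$, let $d(t)\equiv\bar d$, and let $L=B/\bar d$ be an integer. As $L\to\infty$ and $N/L\to\infty$, every online policy has $\mathrm{Reg}\ge(1-o(1))N\bar d^{\,2}/(\beta B)$, even if it knows the demand.

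**Proof**: (a) By (8), unit $y$ has regret at most $(2-1/\kappa)/(\beta T(y))$. This also holds when $T(y)=1$, since the regret is then zero.

Let $o_t(y)\le d(t)$ be the length of $[y,y+B]\cap(D(t-1),D(t)]$. These lengths sum to $B$ and vanish outside the shot of $y$. The Cauchy–Schwarz inequality gives
$$B^2\le T(y)\sum_to_t(y)^2\le T(y)\sum_td(t)\,o_t(y).$$
Since $\int_0^Yo_t(y)\,dy\le Bd(t)$, we obtain $\int_0^Ydy/T(y)\le\sum_td(t)^2/B$.

(b) Let $L=B/\bar d$. We claim that a unit still unbought in slot $t$ has expected cost at most $V_{n_t(y)+1}$, given the earlier prices. If $n_t(y)=0$, the cost is at most $\mu=V_1$. Otherwise, by backward induction, waiting costs at most $V_{n_{t+1}(y)+1}\le V_{n_t(y)}$, or nothing if $t=N$. Then (4) proves the claim.

Put $T_0=n_{\tau(y)}(y)+1$. Since $D(\tau(y))<y+\bar d$, we have $T_0>L\ge1$. For $y\le Y$ we also have $T(y)\ge T_0$. Apply (7) with horizon $T_0$ and $m=T(y)$. It shows that $\beta$ times the regret of unit $y$ is at most
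$$\frac2{L+2}-\frac1{\kappa(T(y)+1)}\le\frac{2-2/\kappa}{L+2}+\frac{T(y)+1}{\kappa(L+2)^2},$$
where we used the tangent to $1/x$ at $x=L+2$.

For each $t$, the units with $\tau(y)\le t<\tau(y+B)$ have measure at most $B$. Together with $Y\le N\bar d$, this gives
$$\int_0^Y(T(y)+1)\,dy\le NB+2Y\le N\bar d(L+2).$$
The units in $(0,Y]$ therefore contribute at most $(2-1/\kappa)N\bar d/(\beta(L+2))$. The remaining units have measure at most $B$ and cost at most $2/(\beta(L+2))$ each. They add at most $2\bar d/\beta$.

(c) Here $Y=(N-L)\bar d$ and every shot has length $L+1$. The slot in which an online policy buys unit $y$ is a stopping time within its shot, so the unit costs at least $V_{L+1}$ in expectation. By (10), $V_{L+1}\sim2/(\beta L)$. The offline cost of the unit is $1/(\beta(L+2))$. ∎

**Remark**: For i.i.d. prices, parts (b) and (c) match. In the worst case over demand sequences with a given peak, a perfect demand forecast does not improve the leading term of the regret.

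### D. Time-varying Price Distributions

For independent prices with known, slot-dependent distributions, [1, Section III-E] computes the thresholds of each shot by backward induction, without a regret bound. We call this policy *time-varying ETA*.

Proposition 2 limits what it can achieve on one shot. That example, however, needs the cheap slots to sit at the very end of the shot, and this cannot happen for all overlapping shots at once.

**Theorem 4**: Let the prices be independent. Suppose that each has mean at most $\mu$ and satisfies $\mathbb P(p(t)\in I)\ge\beta|I|$ for all intervals $I\subseteq[0,\mu]$, where $\beta>0$. For every known demand sequence with $d(t)\le\bar d\le B$, time-varying ETA satisfies
$$\mathrm{Reg}\le\Big(1+e^{-1}-e^{-2}+\frac{4\bar d}B\Big)\frac{\bar d\,D(N)}{\beta B}.$$

The proof is in Appendix C. The leading constant is below $1.233$. By Theorem 3(c), it cannot be replaced by a number below $1$.

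## IV. Numerical Studies

Table I evaluates the bounds for i.i.d. prices uniform on $[0,1]$, where $\beta_n=1$, $\mu=1/2$ and $\alpha=1/3$. The entries come directly from (3), (5) and (6). By Theorem 2(b), the middle row is also the exact worst case over all distributions with these floors.

**Table I. One-shot regret and its bounds**

| $T$ | 2 | 4 | 8 | 12 | 24 |
|---|---|---|---|---|---|
| Bound (5), from [1] | 1.667 | 0.593 | 0.284 | 0.182 | 0.087 |
| First bound in (8) | 0.167 | 0.105 | 0.069 | 0.052 | 0.031 |
| True regret | 0.042 | 0.058 | 0.052 | 0.044 | 0.029 |

For a shot of 24 slots, the earlier bound is about three times the true regret. The new bound is within $9\%$ of it.

## V. Conclusion

We have determined the worst-case one-shot regret of ETA for i.i.d. prices under the density floors of [1]. The same analysis covers dependent prices and general loads. For i.i.d. prices it gives the optimal leading constant without demand forecasts.

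Two constants remain open. We do not know whether $2-1/\kappa$ is the best constant for $1<\kappa<\infty$. We also do not know whether the constant in Theorem 4 can be lowered to $1$.

## References

[1] J. Wu, Z. Wang, C. Wu, K. Wang, and Y. Yu, "A data-driven storage control framework for dynamic pricing," arXiv:1912.01440, 2019.

[2] P. M. van de Ven, N. Hegde, L. Massoulié, and T. Salonidis, "Optimal control of end-user energy storage," arXiv:1203.1891, 2012.

[3] C.-K. Chau, G. Zhang, and M. Chen, "Cost minimizing online algorithms for energy storage management with worst-case guarantee," arXiv:1511.07559, 2015.

[4] J. Wu, Z. Wang, Y. Yu, and C. Wu, "Optimal storage control for dynamic pricing," arXiv:1911.06963, 2019.

[5] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Online modified greedy algorithm for storage control under uncertainty," arXiv:1405.7789, 2014.

[6] K. Asgari and M. J. Neely, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262, 2026.

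[7] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285, 2026.

[8] T. P. Hill and R. P. Kertz, "Comparisons of stop rule and supremum expectations of i.i.d. random variables," *Ann. Probab.*, vol. 10, 1982.

[9] D. P. Kennedy and R. P. Kertz, "A prophet inequality for independent random variables with finite variances," *J. Appl. Probab.*, vol. 34, 1997.

[10] I. Kleiner, "Exact finite-horizon difference prophet inequalities for randomized single-threshold rules," arXiv:2611.38122, 2026.

[11] H. Li and X. Wu, "Minimization prophet inequality with bounded costs," arXiv:2609.06464, 2026.

[12] J. P. Gilbert and F. Mosteller, "Recognizing the maximum of a sequence," *J. Amer. Statist. Assoc.*, vol. 61, 1966.

[13] D. P. Kennedy and R. P. Kertz, "The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d. random variables," *Ann. Probab.*, vol. 19, 1991.

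[14] V. Livanos and R. Mehta, "Minimization i.i.d. prophet inequality via extreme value theory: A unified approach," arXiv:2411.19851, 2024.

[15] J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, and T. Vredeveld, "Posted price mechanisms and optimal threshold strategies for random arrivals," *Math. Oper. Res.*, vol. 46, 2021.

## Appendix

### A. Proof for Theorem 1

*Step 1: the sequence $w_n$.* Since $F(x)\ge\beta_nx$ on $[0,V_n]$, induction on (3) and (6) gives $V_n\le w_n$.

Let $\sigma_n=\sum_{i<n}\beta_i$ and $s_n=(n-1)/(n+2)$. We show by induction that $w_n\sigma_n/2\le s_n$, with the convention $\infty\cdot0=0$. This holds for $n=1$. If $\beta_n=0$, then $\sigma_{n+1}=0$ and there is nothing to prove. Otherwise put $\bar w_n=\min\{w_n,1/\beta_n\}$ and $q=\beta_n\bar w_n/2$. Then $w_{n+1}=\bar w_n(1-q)$, and
$$\frac{w_{n+1}\sigma_{n+1}}2\le(1-q)(s_n+q)\le\frac{(1+s_n)^2}4=\frac{(2n+1)^2}{4(n+2)^2}\le\frac n{n+3}.$$
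The last inequality reduces to $3\le3n$. Since $\sigma_T=(T-1)\bar\beta$, we get $w_T\le2/((T+2)\bar\beta)$.

*Step 2: a common quantile scale.* Put $b=\kappa\beta_{T-1}$ and $\rho_n=\beta_n/b\le1/\kappa$. Define
$$G(x)=\int_0^x\max\{\kappa f(s),b\}\,ds,\qquad0\le x\le\mu .$$
On $[0,V_n]$ we have $\rho_n\max\{\kappa f,b\}=\max\{\rho_n\kappa f,\beta_n\}\le f$. Hence
$$\rho_nG\le F\ \text{ on }[0,V_n],\qquad\kappa F\le G\ \text{ on }[0,\mu]. \tag{11}$$

Let $Q$ be the inverse of $G$, extended by $Q(u)=\mu$ for $u>G(\mu)$. It is Lipschitz, with $Q(0)=0$ and $0\le Q'\le1/b$. Below, integrals without limits are over $[0,\infty)$. By (2), (11) and successive conditioning,
$$\mathbb E\Big[\min_{t\le m}p(t)\Big]\ge\int_0^\mu(1-G(x))_+^m\,dx=\int(1-u)_+^m\,Q'(u)\,du. \tag{12}$$

*Step 3: the online cost on this scale.* Let $k$ be the first index with $\beta_k>0$. For $n=k+1,\dots,T$ we construct functions $S_n$ such that
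$$V_n\le\int S_nQ',\qquad\int S_n=bw_n,\qquad S_n(u)\ge(1-u)_+^n. \tag{13}$$

Let $k\le n<T$ and $z=b\bar w_n=\min\{bw_n,1/\rho_n\}$. We first choose a function $S$ with
$$V_n\le\int SQ',\qquad \int S=z,\qquad S(u)\ge(1-u)_+^n.$$

- If $bw_n\le1/\rho_n$, then $n>k$ because $w_k=\infty$. Take $S=S_n$.
- Otherwise take the indicator of $[0,1/\rho_n]$. By (11), $\rho_nG(V_n)\le1$, so $V_n\le Q(1/\rho_n)=\int SQ'$. The pointwise bound holds because $1/\rho_n\ge1$.

Next,
$$\int_0^{V_n}G=\int(V_n-Q(u))_+\,du\ge\int_0^z(V_n-Q(u))\,du=zV_n-\int(z-u)_+Q'(u)\,du .$$
With (3) and (11), this yields
$$V_{n+1}\le V_n-\rho_n\int_0^{V_n}G\le(1-\rho_nz)V_n+\rho_n\int(z-u)_+Q'(u)\,du .$$

Define $S_{n+1}(u)=(1-\rho_nz)S(u)+\rho_n(z-u)_+$. Since $\rho_nz\le1$, this function is nonnegative and has the first property in (13). Its integral is $z-\rho_nz^2/2=bw_{n+1}$. For $u\le1$,
$$S_{n+1}(u)\ge(1-u)^n\big(1-\rho_nz+\rho_n(z-u)_+\big)=(1-u)^n\big(1-\rho_n\min\{u,z\}\big)\ge(1-u)^{n+1}.$$
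This completes the construction.

*Step 4: comparison.* For $m\ge T$, the function $S_T(u)-(1-u)_+^m$ is nonnegative. We may therefore use $Q'\le1/b$ after subtracting (12) from (13):
$$V_T-\mathbb E\Big[\min_{t\le m}p(t)\Big]\le\int\big(S_T(u)-(1-u)_+^m\big)Q'(u)\,du\le\frac1b\Big(bw_T-\frac1{m+1}\Big).$$
This is (7). ∎

### B. Proof for Theorem 2

The extremal distributions arise as limits, so we start with an approximation.

**Lemma 2**: Let $\xi\in[0,v_1]$ have a distribution consisting of a density and finitely many atoms. Suppose that, for $n<T$, we have $v_{n+1}=\mathbb E[\min\{\xi,v_n\}]>0$ and the density is at least $\beta_n$ on $[0,v_n]$. Then
$$R^*\ge v_T-\int\mathbb P(\xi>x)^T\,dx.$$

**Proof**: Fix $\eta\in(0,1)$ and replace $\xi$ by $0$ with probability $\eta$. This multiplies the mean and each $\mathbb E[\min\{\xi,v_n\}]$ by $1-\eta$.

Take a small $\varepsilon\in(0,\eta)$ and spread each atom uniformly over the interval of length $\varepsilon$ to its right. Then translate mass $\varepsilon$ of the former atom at zero to the right, until the mean equals $v_1$. Call the result $\xi_\eta$. It has a density, which is at least $(1-\eta)\beta_n$ on $[0,v_n]$.

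The last two operations raise each truncated mean by at most $\varepsilon(1+v_1)$. For small $\varepsilon$, we thus have $\mathbb E[\min\{\xi_\eta,v_n\}]\le v_{n+1}$. By induction, the thresholds of $\xi_\eta$ satisfy $V_n\le v_n$. The price $(1-\eta)\xi_\eta$ therefore has the required floors, and its regret is $1-\eta$ times that of $\xi_\eta$.

As $\eta\to0$, $\xi_\eta$ converges to $\xi$ in distribution, so $V_n\to v_n$ by induction. The offline cost converges as well. Indeed, dominated convergence applies on $[0,v_1+1]$. Beyond this interval $\mathbb P(\xi_\eta>x)\le\varepsilon$, so the rest of the offline integral is at most $\varepsilon^{T-1}v_1$. ∎

*Upper bound in (a).* Take a distribution with the given floors and survival function $\bar F$, and put $v_n=V_n$. These numbers are positive and strictly decreasing, because $F$ is continuous, $F(0)=0$, and $f>0$ near zero. Let $I_n=[v_{n+1},v_n]$ for $n\le T-2$, and $I_{T-1}=[0,v_{T-1}]$. By (3), $|I_n|=\ell_n$ and $\int_{I_n}\bar F=r_n$.

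Let $\lambda_n$ be the affine function that falls from $a_n^+$ to $a_n^-$ along $I_n$. It has slope $-\beta_n$ and integral $r_n$. Thus $\bar F-\lambda_n$ is nonincreasing on $I_n$ and has integral zero. It follows that $\bar F\ge a_n^+$ at the left end of $I_n$ and $\bar F\le a_n^-$ at the right end. This gives all the constraints in (9).

By convexity and Chebyshev's integral inequality for two nonincreasing functions,
$$\int_{I_n}(\bar F^T-\lambda_n^T)\ge T\int_{I_n}\lambda_n^{T-1}(\bar F-\lambda_n)\ge0 .$$
Hence $R(T)=v_T-\int\bar F^T$ is at most the objective in (9).

*Lower bound in (a).* Given a feasible point, join the functions $\lambda_n$, and continue by zero from $v_1$ on. The constraints make the right-continuous version a survival function. Its integral over $[0,v_n]$ is $\sum_{j\ge n}r_j=v_{n+1}$. Its density on $I_j$ is $\beta_j$, which is at least $\beta_n$ for $j\ge n$. Lemma 2 shows that $R^*$ is at least the objective.

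*Convexity.* On the convex set $K_\beta=\{(\ell,r):\ell>0,\ r\ge\beta\ell^2/2\}$, let
$$h_\beta(\ell,r)=r^2/\ell+\beta\ell r/2.$$
Its Hessian has nonnegative diagonal and determinant $2\beta r/\ell^2-\beta^2/4\ge0$, so $h_\beta$ is convex.

The constraints imply $a_n^-\ge0$ for all $n$, that is, $(\ell_n,r_n)\in K_{\beta_n}$. The constraint $a_{T-1}^+\le1$ says that $(\ell_{T-1},\ell_{T-1}-r_{T-1})\in K_{\beta_{T-1}}$. These conditions are convex in $v$. Multiplying $a_n^+\le a_{n+1}^-$ by $r_n>0$ turns it into
$$\begin{aligned}h_{\beta_n}(\ell_n,r_n)+\beta_{n+1}\ell_{n+1}^2/2&\le r_{n+1}&&(n\le T-3),\\ h_{\beta_n}(\ell_n,r_n)+h_{\beta_{n+1}}(\ell_{n+1},r_n)&\le r_n&&(n=T-2).\end{aligned}$$
Here we used $r_n=\ell_{n+1}$ in the first case and $r_n=\ell_{n+1}-r_{n+1}$ in the second. Both constraints are convex on the set just described.

It remains to show that $J(\ell,r)=\int_0^\ell(a^-+\beta s)^Tds$, with $a^\pm=r/\ell\pm\beta\ell/2$, is convex on $K_\beta$. For $\beta=0$ it is $r^T/\ell^{T-1}$, the perspective of a convex function. For $\beta>0$,
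$$J(\ell,r)=\min\Big\{\int s^T\phi(s)\,ds:\ 0\le\phi\le\frac1\beta,\ \int\phi=\ell,\ \int s\phi(s)\,ds=r\Big\}.$$
To see this, let $\phi^*$ equal $1/\beta$ on $[a^-,a^+]$ and zero elsewhere. It is feasible and has value $J$. If $c(s)$ is the affine function that agrees with $s^T$ at $a^\pm$, then $(s^T-c(s))(\phi-\phi^*)\ge0$ pointwise for every feasible $\phi$. Integrating shows that $\phi^*$ is optimal. The value of a linear minimization problem is convex in the right-hand sides of its constraints, so $J$ is convex.

*Part (b).* Theorem 1 gives the upper bound. For the lower bound, let $k$ be the first index with $\beta_k=\beta$. For $\varepsilon\in(0,1)$, put $c=(1-\varepsilon)/\beta$ and $v_k=c$. Define
$$v_n=(v_{n+1}-\beta c^2/2)/\varepsilon\quad(n<k),\qquad v_{n+1}=v_n-\beta v_n^2/2\quad(n\ge k).$$
This sequence is positive and decreasing, and $v_1\le c\,\varepsilon^{1-k}$.

Let $\xi$ have density $\beta$ on $[0,c]$ and an atom of mass $\varepsilon$ at $v_1$. It satisfies the hypotheses of Lemma 2, so
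$$R^*\ge v_T-\frac1{(T+1)\beta}-\varepsilon^Tv_1 .$$
As $\varepsilon\to0$, we have $v_T\to w_T$ and $\varepsilon^Tv_1\to0$. ∎

### C. Proof for Theorem 4

Choose units of energy and price so that $\bar d=1$ and $\beta B=1$. Then $B\ge1$, and $\beta\mu\le1$ gives $\mu\le B$. We may assume $Y=D(N)-B>0$, since otherwise the regret is zero.

*Step 1: splitting the prices.* Put $b_t=d(t)/B\le\beta$, and let $\bar F_t$ be the survival function of $p(t)$. For $0\le x<x'<\mu$,
$$\bar F_t(x')\le\bar F_t(x)-\beta(x'-x)\le\bar F_t(x)e^{-b_t(x'-x)}.$$
So $e^{b_tx}\bar F_t(x)$ is, on $[0,\mu)$, the survival function of a variable $C_t\in[0,\mu]$. Consequently $\min\{p(t),\mu\}$ has the distribution of $\min\{C_t,Z_t\}$, where $Z_t$ is exponential with rate $b_t$ and all these variables are independent. If $b_t=0$, we take $Z_t=\infty$.

Define
$$C[z,z']=\min_{\tau(z)\le t\le\tau(z')}C_t,\qquad\psi(c)=1-e^{-\min\{c,2\}},\qquad g(y,s)=\mathbb E\big[\psi(C[y,y+s])\big].$$

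*Step 2: the online cost of one unit.* Fix $y\in(0,Y]$, and write $i=\tau(y)$ and $j=\tau(y+B)$. Then $i<j$, because $D(i)<y+1\le y+B$. The expected costs from slot $t$ onward satisfy $U_j\le\mu$ and $U_t=\mathbb E[\min\{p(t),U_{t+1}\}]$. We claim that the cost $U=U_i$ of the unit obeys
$$U\le\frac1e+\frac2B+\frac2B\int_0^Bg(y,s)\,ds. \tag{14}$$

We may assume $U>0$. Let $\pi_t=\mathbb E[\min\{C_t/U,1\}]$ and $P_t=\pi_i\cdots\pi_t$. For $i\le t<j$, let $H_t=\mathbb E[\min\{Z_t,U_{t+1}\}]$. The inequality $x/(1-e^{-x})\ge1+x/2$ gives
$$1/H_t\ge1/U_{t+1}+b_t/2.$$
Since $H_t\ge U_t\ge U$, Jensen's inequality gives
$$U_t\le\mathbb E[\min\{C_t,H_t\}]\le\pi_tH_t.$$
Iterating these two bounds and using $U_j\le B$, we find
$$\frac2U\ge\sum_{t=i}^{j-1}\frac{d(t)}{BP_t}+\frac2{BP_{j-1}}\ge\frac1B\int_0^B\frac{ds}{P_{\min\{\tau(y+s),\,j-1\}}}.$$
The last step holds because $\{s:\tau(y+s)=t\}$ has measure at most $d(t)\le1$.

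In particular $U\le2$. By the harmonic–arithmetic mean inequality,
$$U\le\frac2B\int_0^BP_{\min\{\tau(y+s),\,j-1\}}\,ds\le\frac2B+\frac2B\int_0^BP_{\tau(y+s)}\,ds. \tag{15}$$

A product of numbers in $[0,1]$ is at most their minimum. Also, $\psi$ is concave and nondecreasing with $\psi(0)=0$. By independence,
$$P_{\tau(y+s)}\le\mathbb E\big[\min\{C[y,y+s]/U,1\}\big]\le g(y,s)/\psi(U).$$
Multiply (15) by $\psi(U)\le1$ and use $U-U\psi(U)=Ue^{-U}\le1/e$. This proves (14).

*Step 3: the offline cost of one unit.* We have $\sum_{t=i}^jb_t\le1+2/B$. Therefore
$$\mathbb E\Big[\min_{i\le t\le j}p(t)\Big]\ge\int_0^2e^{-(1+2/B)x}\,\mathbb P(C[y,y+B]>x)\,dx\ge g(y,B)-\frac2B, \tag{16}$$
where we used $e^{-2x/B}\ge1-2x/B$ and $\int_0^2 xe^{-x}dx\le1$.

*Step 4: averaging over units.* Since $C[y,y+B]$ is the smaller of $C[y,y+s]$ and $C[y+s,y+B]$,
$$g(y,s)+g(y+s,B-s)\le\psi(2)+g(y,B). \tag{17}$$
Since $0\le g\le\psi(2)$, a shift of the variable gives
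$$\int_0^Yg(y+s,B-s)\,dy\ge\int_0^Yg(y,B-s)\,dy-s\,\psi(2).$$
Integrating (17) over $y\in(0,Y]$ and averaging over $s\in[0,B]$, we obtain
$$\int_0^Y\frac2B\int_0^Bg(y,s)\,ds\,dy\le\psi(2)\Big(Y+\frac B2\Big)+\int_0^Yg(y,B)\,dy .$$
Combining this with (14), (16) and $Y+B/2\le D(N)$ yields
$$\mathrm{Reg}\le\Big(\frac1e+1-e^{-2}+\frac4B\Big)D(N).$$
Restoring the original units proves the theorem. ∎
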